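# Periodic Scheduling at Full Load: Latency Is Bounded for Contention Depth Two and Unbounded for Depth Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fronthaul network, each route emits one datagram of size $\tau$ per period, and the datagrams compete for shared links called contention points. Barth, Guiraud and Strozecki observed on random star networks that a periodic schedule needs very little buffering, even at full load. We determine the contention depths for which buffering stays bounded in the worst case.

Suppose that each route crosses at most two contention points and may wait at the second. For every topology, all delays and every load up to one, we compute in polynomial time a schedule in which no datagram waits more than $16\tau$. On stars, the worst-case optimum is exactly $\tau$. With three contention points per route, no constant bound exists: there are fully loaded networks with $n$ routes per link in which some datagram must wait $\Omega(\tau\log n/\log\log n)$. This is tight up to the factor $\log\log n$, since $O(\tau\log n)$ suffices at any fixed depth when all contention points have buffers.

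## 1 Introduction

In a Cloud Radio Access Network, antennas exchange periodic messages with distant processing units over shared links. The round trip has a strict deadline, so any time spent in a buffer reduces the distance that the network can cover. Barth, Guiraud and Strozecki [1] proposed to fix all emission and waiting times in advance and to repeat them in every period. They call the total waiting time of a datagram its *logical latency*.

Their main finding is experimental. On random star routed networks, their heuristic obtains a very small logical latency even when the shared link is saturated. They give no such guarantee for arbitrary delays, and they leave other topologies open.

This article studies the question behind these experiments. Can every link be used all the time, with a logical latency that does not grow with the number of routes? Random offsets do not achieve this, because $n$ independent arrivals create a backlog of order $\sqrt n$ on a saturated link. We show that the answer depends on the *contention depth*, the largest number of shared links on a route. It is yes at depth two and no at depth three.

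### Related works

Known guarantees for the star require spare capacity. A schedule without waiting exists below load $1/3$ [1], and below load $2/5$ when there are enough routes [2]. A non-constructive theorem of Alon [3] gives one below load $1/2$. Guiraud and Strozecki [2] note that a waiting time smaller than $\tau$ reduces the problem to datagrams of size one, which they schedule up to load $(\sqrt5-1)/2$. For arbitrary instances, the only guarantee they mention is a waiting time of a whole period. At depth two, deciding whether waiting can be avoided is NP-complete [1].

For general networks, the schedules of Leighton, Maggs and Rao [4] lose a constant factor of the capacity. The per-packet guarantees of Andrews et al. [5] assume a load bounded away from one.

Two classical theorems solve special cases of depth two with datagrams of size one. Kőnig's edge coloring theorem [6] handles bipartite networks without delays. A theorem of M. Hall [7] on abelian groups handles two contention points with arbitrary delays. We need arbitrary topology and arbitrary delays together. This is a form of correspondence edge coloring, for which Molloy and Postle [8] obtain $(1+o(1))\Delta$ colors on simple graphs of maximum degree $\Delta$. At full load we need a constant additive error, on multigraphs.

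The change of behavior between two and three recalls the discrepancy of permutations [9]. In that problem the orders are given, whereas our scheduler chooses them.

### Contributions

All datagrams have the same size $\tau$ and the same period. There are two main results.

- **Depth two.** Every network of load at most one has a schedule of logical latency at most $16\tau$, computable in polynomial time (Theorem 9). A route waits only at its second contention point.
- **Depth three.** Some fully loaded networks with $n$ routes per contention point require logical latency $(1/4-o(1))\,\tau\log n/\log\log n$, even with buffers everywhere (Theorem 4).

Three further results complete the picture. On stars, we deduce from Hall's theorem that the worst-case optimum is exactly $\tau$ (Proposition 6). If waiting is forbidden and $\tau\ge2$, a star may need idle time $\Omega(\tau\sqrt n)$ in each period (Proposition 5). Finally, at any fixed depth and with buffers everywhere, standard discrepancy methods give latency $O(\tau\log n)$ (Theorem 10).

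### Outline

Section 2 gives the model and three elementary lemmas. Section 3 proves the lower bounds. Sections 4, 5 and 6 give algorithms for stars, for depth two and for arbitrary depth.

## 2 Modeling of the Problem

### 2.1 Routes and Assignments

We follow [1]. The period $P$ and the datagram size $\tau$ are positive integers. A **route** $r$ crosses a sequence of distinct **contention points** $v_1,\dots,v_k$. Without waiting, its datagram reaches $v$ at time $\lambda(r,v)$ after its emission. These integers are nondecreasing along the route and otherwise arbitrary. The difference $\lambda(r,v_{h+1})-\lambda(r,v_h)$ is the **weight** of the arc $(v_h,v_{h+1})$ of $r$.

A **routed network** is a finite set of routes. Its **depth** $D$ is the largest number of contention points on a route. Its **width** $n$ is the largest number of routes through a contention point. Its **load** is $\rho=n\tau/P$. In a **star routed network**, every route crosses the same two points, first $c_1$ and then $c_2$.

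An **assignment** gives each route an integer offset $o_r$ and integer waiting times $w(r,v_h)\ge0$. The datagram starts to cross $v_h$ at time
$$t(r,v_h)=o_r+\lambda(r,v_h)+\sum_{i\le h}w(r,v_i).$$
The assignment is **valid** if, at every $v$, the arcs $[t(r,v),t(r,v)+\tau)$ of the circle $\mathbb R/P\mathbb Z$ are pairwise disjoint. This requires $\rho\le1$. The **latency** of the assignment is $\max_r\sum_h w(r,v_h)$. An assignment of latency zero is **bufferless**.

The problem PALL of [1] asks for a valid assignment in which each route waits no longer than a given margin. The problem PAZL asks for a bufferless one.

Waiting at the first point of a route can be absorbed into the offset. At depth two, a route therefore has a single waiting time, as in [1]. At larger depths we allow a buffer at every point, whereas [1] allows one per route. Our lower bound holds in both models. Theorem 10 uses the additional buffers.

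### 2.2 Three Elementary Lemmas

We may work with real times.

**Lemma 1.** *A valid assignment with real offsets, real waiting times and latency at most $W$ yields an integral one with latency at most $\lceil W\rceil$.*

*Proof.* Absorb the first waiting time of each route into its offset. Validity, nonnegativity of the waiting times and the latency bound $\lceil W\rceil$ are then certified by inequalities $t(r,v)-t(r',v')\ge k$ with $k$ an integer. They remain true when every $t(r,v)$ is replaced by its floor. ∎

Next, times that are well spread can be made collision-free by small delays. A multiset of at most $P/\tau$ points of $\mathbb R/P\mathbb Z$ has **burst at most $b$** if every closed arc of length $s\le P$ contains at most $s/\tau+b$ of them.

**Lemma 2.** *If $y_1,\dots,y_m$ have burst at most $b$, one can compute delays $d_i\in[0,(b-1)\tau]$ such that the arcs $[y_i+d_i,\,y_i+d_i+\tau)$ are pairwise disjoint.*

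*Proof.* Sort the points in $[0,P)$ and extend the sequence by $y_{i+m}=y_i+P$. Set
$$t_i=\max_{j\le i}\big(y_j+(i-j)\tau\big).$$
Since $m\tau\le P$, the maximum is attained for some $j>i-m$. For this $j$, the burst condition gives $i-j+1\le(y_i-y_j)/\tau+b$. Hence $y_i\le t_i\le y_i+(b-1)\tau$. Moreover $t_{i+1}\ge t_i+\tau$ and $t_{i+m}=t_i+P$. Take $d_i=t_i-y_i$. ∎

The last lemma is the greedy argument of [1, 2]. It lets our algorithms assume that $P/\tau$ is polynomially bounded.

**Lemma 3.** *If $P\ge2Dn\tau$, a bufferless valid assignment can be computed in polynomial time.*

*Proof.* Place the routes one by one. A new route meets fewer than $Dn$ scheduled transmissions. Each of them forbids an interval of $2\tau-1$ offsets, so some offset remains. ∎

## 3 Lower Bounds for PALL and PAZL

### 3.1 Unbounded Latency at Depth Three

If two saturated links carry the same routes with little waiting, the number of datagrams in flight between them is almost constant. We force this number to vary by making many flight intervals nested. Similar nested intervals give the known integrality gap for machine minimization [10]. There, each job is confined to a given time window. Here offsets are free, so the network itself must force each class of routes to spread over the whole period.

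**Theorem 4.** *Let $n=2^K$ with $K\ge1$, let $\tau\ge1$, and let $n\tau\le P\le(n+1)\tau$. There is an acyclic routed network of depth at most three, with $O(\log n)$ contention points, each crossed by exactly $n$ routes, in which every valid assignment has latency at least*
$$\left(\frac14\left\lfloor\frac{K}{\lceil\log_2K\rceil+2}\right\rfloor-2\right)\tau .$$

*Proof.* Take $\tau$ as the unit of time, so that $n\le P\le n+1$. Let
$$q=\lceil\log_2K\rceil+2,\qquad J=\lfloor K/q\rfloor,\qquad \mathcal J=\{q,2q,\dots,Jq\}.$$

*The network.* We use the following disjoint classes of routes.

- For $1\le j\le K$, the classes $X_j$ and $Y_j$ have $n/2^j$ routes each, and $G_j$ has $n-n/2^j$ routes. The class $G_0$ is empty.
- For $j\in\mathcal J$, the class $S_j$ has $n/2^j$ routes and $H_j$ has $n-n/2^j$ routes.
- The class $F$ has $n-\sum_{j\in\mathcal J}n/2^j$ routes.

We describe a contention point by the set of routes that cross it. There are points
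$$G_{j-1}\cup X_j\cup Y_j,\qquad G_j\cup X_j,\qquad G_j\cup Y_j\qquad(1\le j\le K),\tag{1}$$
$$H_j\cup X_j,\qquad H_j\cup S_j\qquad(j\in\mathcal J),\tag{2}$$
and two more points $c_1,c_2$, both crossed by $F\cup\bigcup_{j\in\mathcal J}S_j$. Each point carries exactly $n$ routes, and each route crosses at most three points.

Order all points, with $c_1$ and then $c_2$ last. Every route visits its points in this order, so the network is acyclic. All values $\lambda(r,v)$ are zero, except that $\lambda(r,c_2)=2^{j-1}$ for $r\in S_j$.

Consider a valid assignment of latency $W$ and put $B=W+2$. Assume for a contradiction that $B<J/4$.

*Every point is evenly used.* For an arc $I$ of the circle, let $N_v(I)$ count the routes through $v$ with $o_r+\lambda(r,v)\in I$. Their transmissions at $v$ are disjoint and fit in an arc of length at most $|I|+W+1$. Hence $N_v(I)\le|I|+W+1$. The same bound for the complement of $I$, together with $P\le n+1$, gives
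$$\big|N_v(I)-|I|\big|\le B.\tag{3}$$

*Every class $S_j$ is evenly spread.* Fix an arc $I$. For a class $X$, let $X(I)$ be the number of its routes with offset in $I$. Put $g_j=|I|-G_j(I)$, so that $g_0=|I|$. Applying (3) to the points (1) gives
$$|X_j(I)+Y_j(I)-g_{j-1}|\le B,\qquad |X_j(I)-g_j|\le B,\qquad |Y_j(I)-g_j|\le B.$$
Thus $|2g_j-g_{j-1}|\le3B$. The previous error is halved at each level, so induction gives $\big|g_j-|I|/2^j\big|\le3B$ for all $j$. Applying (3) to the points (2) gives $|S_j(I)-X_j(I)|\le2B$. Therefore
$$S_j(I)\ge|I|/2^j-6B\qquad(j\in\mathcal J).\tag{4}$$

*Some flights are nested.* Call $[o_r,o_r+2^{j-1})$ the *flight* of a route $r\in S_j$. Let $j$ and $j+q$ belong to $\mathcal J$, and let $[o,o+2^{j+q-1})$ be a flight of $S_{j+q}$. Apply (4) to $I=[o,\,o+2^{j+q-1}-2^{j-1}]$. Since $2^q\ge4K\ge3J+1>12B+1$,
$$S_j(I)\ge\frac{2^q-1}{2}-6B>0 .$$
So every flight of $S_{j+q}$ contains a flight of $S_j$. Starting from any route of $S_{Jq}$, we obtain a time $y$ that belongs to at least $J$ flights.

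The flights of one class have total length $n/2\le P/2$. Hence some time $x$ belongs to at most $J/2$ flights. From $x$ to $y$, the number of flights in progress changes by
$$N_{c_1}\big((x,y]\big)-N_{c_2}\big((x,y]\big),$$
because the routes of $F$ contribute equally to both terms. This change is at least $J/2$. By (3), it is at most $2B<J/2$, a contradiction. ∎

The proof uses the schedule only to obtain (3). Suppose that emissions are periodic and that each datagram crosses each point entirely within time $(W+1)\tau$ of its earliest possible arrival there. Then (3) still holds. The lower bound therefore survives if datagrams may be fragmented, or if waiting times may change from one period to the next.

### 3.2 The Cost of Bufferless Assignments

Even on a star, a bounded amount of idle time cannot replace buffering.

**Proposition 5.** *For $\tau\ge2$ and large even $n$, there is a star routed network with $n$ routes whose bufferless valid assignments require $P\ge n\tau+\Omega(\tau\sqrt n)$.*

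*Proof.* Half of the routes have weight $0$ between $c_1$ and $c_2$. The others have weight $d=\tau\lceil\sqrt n\rceil+\lfloor\tau/2\rfloor$. Consider a bufferless valid assignment and let $s=P-n\tau$. We may assume that $s\le d/10$. For large $n$, this gives $P\le1.25\,n\tau$.

Let $A$ and $E$ be the sets of times used at $c_1$ by the routes of weight $0$ and $d$, respectively. Both $E$ and $E+d$ avoid $A$, so their symmetric difference has measure at most $2s$. The periodic function $f(x)=|E\cap[x,x+d)|$ thus has total variation at most $2s$. Its mean lies in $[0.4d,0.5d]$, so $0.3d\le f\le0.6d$ everywhere. As the total idle time is at most $0.1d$, every arc $[x,x+d)$ meets both $A$ and $E$.

Let $a,e\in(x-\tau,x+d)$ be starting times at $c_1$ of datagrams of weight $0$ and $d$. The idle time at $c_1$ between $a$ and $e$ is congruent to $|e-a|$ modulo $\tau$. The idle time at $c_2$ between $a$ and $e+d$ is congruent to $|e+d-a|$. Their sum is therefore at least the distance from $d$ to $\tau\mathbb Z$, which is $\lfloor\tau/2\rfloor$.

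Both idle times lie in $(x-\tau,x+2d)$, an arc of length at most $3d$. Summing over disjoint arcs gives $2s\ge\lfloor P/(3d)\rfloor\lfloor\tau/2\rfloor=\Omega(\tau\sqrt n)$. ∎

## 4 Solving PALL on Star Routed Networks

Hall's theorem [7], for cyclic groups, states the following. If $a_1,\dots,a_n\in\mathbb Z_n$ have sum zero, there is an enumeration $x_1,\dots,x_n$ of $\mathbb Z_n$ such that the elements $x_i+a_i$ are distinct. Its proof is a polynomial-time exchange algorithm. We round the weights as in [2], choosing the rounding so that their sum vanishes.

**Proposition 6.** *Every star routed network of load at most one has a valid assignment of latency at most $\tau$, computable in polynomial time. For every $n\ge2$, some star with $n$ routes and load one requires latency $\tau$.*

*Proof.* Let $L=P/n\ge\tau$. Write the weight of route $i$ between $c_1$ and $c_2$ as $\omega_i=q_iL+f_i$, with $q_i$ an integer. Number the routes so that $0\le f_1\le\dots\le f_n<L$.

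Choose $k\in\{1,\dots,n\}$ with $k\equiv\sum_iq_i\pmod n$. Put $a_i=q_i$ for $i\le k$ and $a_i=q_i+1$ for $i>k$. Then $\sum_ia_i\equiv0\pmod n$, and
$$u_i=f_k+a_iL-\omega_i\in[0,L].$$

Take the $x_i$ given by Hall's theorem and let $e_i=\min(u_i,L-\tau)$. Route $i$ starts at $c_1$ at time $x_iL+e_i$ and waits $u_i-e_i\le\tau$ at $c_2$. At $c_1$ it stays within $[x_iL,(x_i+1)L)$. At $c_2$ it starts at time $f_k+(x_i+a_i)L$. There is no collision, and Lemma 1 applies.

For the lower bound, take $P=n\tau$, $\omega_1=\tau$ and all other weights zero. At each contention point, the starting times form a full coset of $\tau\mathbb Z$ modulo $P$. All waiting times are therefore congruent modulo $\tau$. If they are all smaller than $\tau$, they are equal. Route $1$ then collides at $c_2$ with the route that follows it at $c_1$. ∎

## 5 Solving PALL on Networks of Depth Two

Applying Hall's theorem separately to each pair of contention points gives an error proportional to the number of neighbors of a point. We avoid this loss by treating the whole network at once.

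### 5.1 Placing Edges in Slots

Let $G$ be a bipartite multigraph with sides $U$ and $V$, and let $N\ge1$. Each edge $e$ has a **shift** $a_e\in\mathbb Z_N$. A **slot** is a pair $(w,t)$, where $w$ is a vertex and $t\in\mathbb Z_N$.

A **placement** gives each edge a value $x_e\in\mathbb Z_N$. The edge $e=uv$, with $u\in U$ and $v\in V$, then occupies the slots $(u,x_e)$ and $(v,x_e+a_e)$. The placement is **proper** if every slot holds at most two edges. It is **overfull at $(v,z)$** if this slot holds three edges and every other slot holds at most two.

We use the standard consequence of Euler tours that every multigraph has a *balanced orientation*: at each vertex, the indegree and the outdegree differ by at most one.

The next lemma adapts the alternating paths of Kőnig's theorem. Because of the shifts, an alternating path could require the same edge to move in two opposite directions. Allowing two edges per slot lets us fix the direction of every edge beforehand.

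**Lemma 7.** *Consider a placement that is overfull at $(v,z)$, with $v\in V$. Suppose that $(v,z+\delta)$ holds at most one edge. In polynomial time, one can compute either a proper placement or a placement that is overfull at $(v,z+\delta)$.*

*In the second case, the numbers of edges in the slots change by exactly two transfers into $(v,z+\delta)$: one unit from $(v,z)$ and one unit from $(v,z+2\delta)$. In particular, the first case occurs if $(v,z+\delta)$ is empty.*

*Proof.* View each edge as joining the two slots it occupies. This multigraph is bipartite. Take a balanced orientation of it, and give an edge the sign $+$ or $-$ according to the side it points to. In every slot, the numbers of positive and negative edges differ by at most one. Exchanging the signs if necessary, we may assume that $(v,z)$ holds two positive edges and one negative edge. Every other slot holds at most one edge of each sign.

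To *move* an edge is to add $\delta$ to $x_e$ if the edge is positive, and to subtract $\delta$ if it is negative.

For each vertex $w$ and each $t\in\mathbb Z_N$, create a *gate* $[w,t]$. Attach to it the positive edges of the slot $(w,t)$ and the negative edges of the slot $(w,t+\delta)$. Each edge now joins a gate of a vertex of $U$ to a gate of a vertex of $V$. If a positive and a negative edge of the same gate $[w,t]$ are both moved, they exchange their slots at $w$.

Every gate has at most one edge of each sign, except $g_0=[v,z]$, which has two positive edges and at most one negative edge. Detach the two positive edges from $g_0$ and attach them to two new leaves. The resulting graph has maximum degree two, and signs alternate along its paths.

Follow the maximal path that starts at one of the new leaves. It traverses positive edges from the side $V$ to the side $U$, so it cannot end at the other new leaf. The two new leaves thus start two disjoint paths, and at most one of these ends at $g_0$. Choose a path that does not. It ends at a gate $g\ne g_0$ to which a single edge is attached.

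Move all edges of this path. The changes cancel at each interior gate, and only two transfers remain.

- At the start, one unit goes from $(v,z)$ to $(v,z+\delta)$.
- At $g$, one unit goes from the slot $p$ of the last edge to a slot $p'$.

Before the move, $p'$ held no edge of the sign opposite to that of the last edge, since such an edge would also be attached to $g$. So $p'$ held at most one edge. The new placement is therefore proper, unless $p'=(v,z+\delta)$ and this slot held exactly one edge.

In that remaining case the last edge is negative, since otherwise $g$ would be $[v,z]=g_0$. Hence $p=(v,z+2\delta)$, which is the second outcome. ∎

In the second outcome, the overfull slot and its deficient neighbor both advance by $\delta$. If we keep track of two deficient slots, their distances to the overfull slot follow Euclid's algorithm.

**Theorem 8.** *Every bipartite multigraph of maximum degree at most $2N-1$, with arbitrary shifts in $\mathbb Z_N$, has a proper placement. It can be computed in time polynomial in $N$ and the size of the multigraph.*

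*Proof.* Insert the edges one at a time. To insert $uv$, choose its value so that its slot at $u$ previously held at most one edge. The degree bound allows this. If the result is not proper, it is overfull at some slot $(v,z)$.

The other $N-1$ slots of $v$ then hold at most $2(N-1)-2$ edges in total. If one of them is empty, Lemma 7 gives a proper placement. Otherwise there are integers $0<a<b<N$ such that $(v,z+a)$ and $(v,z+b)$ each hold at most one edge.

Apply Lemma 7 with $\delta=a$. If the result is not proper, it is overfull at $(v,z')$, where $z'=z+a$. The slot $(v,z'+a)$ now holds at most one edge. Indeed, either it held at most two and lost one, or it is $(v,z)$, which held three and lost two. The slot $(v,z'+b-a)=(v,z+b)$ still holds at most one edge.

If $b-a=a$, this last slot has lost its only edge, and one more application of Lemma 7 gives a proper placement. Otherwise we repeat with the pair $\{a,b-a\}$, whose maximum is smaller than $b$. The insertion thus ends after at most $N$ applications of the lemma. ∎

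### 5.2 From a Placement to an Assignment

The network itself need not be bipartite.

**Theorem 9.** *Every routed network of depth at most two and load at most one has a valid assignment of latency at most $16\tau$, in which routes wait only at their second contention point. It can be computed in polynomial time.*

*Proof.* By adding private contention points, we may assume that every route has exactly two. By Lemma 3, we may assume that $P<4n\tau$.

Let $m=\lfloor P/\tau\rfloor\ge n$, and let $N$ be the least integer with $2N-1\ge\lceil m/2\rceil$. Then $m+2\le4N\le m+5$. In particular $N=O(n)$, and $L=P/N$ is smaller than $4\tau$.

Form the multigraph whose vertices are the contention points and whose edges are the routes. Take a balanced orientation, which need not agree with the direction of the routes. Split each vertex into a copy for its outgoing edges and a copy for its incoming edges. This gives a bipartite multigraph of maximum degree at most $\lceil m/2\rceil\le2N-1$.

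To an edge $e$ with value $x_e$ and shift $a_e$, we associate the *nominal time* $x_eL$ at its tail and the nominal time $(x_e+a_e+\frac12)L$ at its head. The nominal time at the second point of the route, minus that at the first, is $\pm(a_e+\frac12)L$ modulo $P$. Let $\omega_e$ be the weight between these two points. Whatever the sign, we can choose $a_e$ so that this difference is congruent to
$$\omega_e+6\tau+\eta_e,\qquad\text{with }0\le\eta_e<L.$$

Apply Theorem 8 with these shifts. At each contention point, the nominal times are multiples of $L/2$, and each multiple is used at most twice. A closed arc of length $s\le P$ therefore contains at most
$$2\left(\frac{2s}{L}+1\right)=\frac{4Ns}{P}+2\le\frac{(m+5)s}{P}+2\le\frac s\tau+7$$
nominal times. By Lemma 2, delays in $[0,6\tau]$ remove all collisions.

Let $d_e$ and $d_e'$ be the delays of route $e$ at its first and second points. Choose its offset so that it starts at the first point at its delayed nominal time. Let it wait
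$$w_e=6\tau+\eta_e+d_e'-d_e$$
at the second point. It then starts there at its delayed nominal time, modulo $P$. We have $0\le w_e\le12\tau+L<16\tau$, and Lemma 1 concludes the proof. ∎

Thus every instance of PALL of depth two, with buffers at the second points, is positive when its load is at most one and its margins are at least $16\tau$. For these networks, the theorem also approximates the minimal transmission time within an additive term $16\tau$.

## 6 Solving PALL on Networks of Any Depth

We now show that Theorem 4 is close to optimal. We use the theorem of Beck and Fiala [11]: given finitely many vectors of $\ell_1$-norm at most $T$, one can find in polynomial time signs such that their signed sum has $\ell_\infty$-norm at most $2T$. Starting from uniformly spread offsets and fixing them one scale at a time is a standard method; see [12] for packet routing.

Let $M=\min\{n,\,1/(1-\rho)\}$, with $M=n$ when $\rho=1$.

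**Theorem 10.** *Every routed network of depth $D$ and load $\rho\le1$, with buffers at all contention points, has a valid assignment of latency $O(D^2\tau\log(2DM))$. It can be computed in polynomial time.*

*Proof.* By Lemma 3, assume that $P<2Dn\tau$. Let $N$ be the power of two with $P/\tau\le N<2P/\tau$, and let $L=P/N\le\tau$.

*Claim.* For arbitrary shifts $a(r,v)\in\mathbb Z_N$, one can compute values $x_r\in\mathbb Z_N$ with the following property. At every point $v$, any $t$ consecutive residues, $1\le t\le N$, contain at most
$$nt/N+96D(\log_2t+4)\tag{5}$$
of the values $x_r+a(r,v)$.

We prove the claim on the circle $\mathbb R/N\mathbb Z$. Each route has a window $[x_r,x_r+\ell)$, initially $[0,N)$. At each of its points $v$, it spreads a unit mass uniformly over this window translated by $a(r,v)$. Initially, an arc of length $t$ has mass at most $nt/N$. We halve all windows repeatedly, until $\ell=1$.

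Consider one halving, with $\ell\ge2$. Let $T$ be the tent function of height $1/2$ supported on a translated window. Keeping the left half adds $T(y)-T(x)$ to the mass of the arc from $x$ to $y$. Keeping the right half subtracts the same amount.

For $0\le k\le\log_2\ell$, let $T_k$ be the piecewise linear interpolation of $T$ on the grid $\Gamma_k$ of multiples of $\ell2^{-k}$. Put $T_{-1}=0$ and $\Delta_k=T_k-T_{k-1}$. The breakpoints of $T$ are integers, so $T=\sum_k\Delta_k$. Moreover,
$$\sum_{g\in\Gamma_k}|\Delta_k(g)|\le2^{1-k}.$$
For $k=0$, this holds because $T$ is nonzero on at most one grid point. For $k\ge1$, put $h=\ell2^{-k}$. The function $\Delta_k$ vanishes on $\Gamma_{k-1}$. At a new grid point $g$, the value $|\Delta_k(g)|$ is at most $h/2$ times the total absolute change of slope of $T$ in $(g-h,g+h)$. These intervals are disjoint, and the total absolute change of slope is $4/\ell$, which gives the bound.

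Associate with route $r$ a vector indexed by the triples $(v,k,g)$. For each point $v$ of $r$, its entries are $(3/2)^k\Delta_k(g)$, computed for the tent of $r$ at $v$. Its other entries are zero. Its $\ell_1$-norm is at most $2D\sum_k(3/4)^k\le8D$.

We choose the halves according to the signs given by the Beck–Fiala theorem. At each $v$, the signed sum of the functions $\Delta_k$ is then bounded by $16D(2/3)^k$, and it is linear between consecutive points of $\Gamma_k$. Across an arc of length $t$, it changes by at most $32D(2/3)^k\min(1,2^kt/\ell)$. Summing over all $\ell$ and $k$, the mass of the arc changes by at most
$$32D\sum_{k\ge0}(2/3)^k(k+\log_2t+2)=96D(\log_2t+4).$$
This proves the claim.

Now give route $r$ the nominal time $(x_r+a(r,v))L$ at $v$. A closed arc of length $u\tau$ contains at most $u\tau/L+1\le2u+1$ multiples of $L$. By (5), the nominal times at each point have burst at most
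$$b=\max_{0\le u\le P/\tau}\Big(1+96D\big(\log_2(2u+1)+4\big)-(1-\rho)u\Big).$$
We have $u<2Dn$. If $\rho<1$, the expression also decreases for $u\ge140D/(1-\rho)$. Hence $b=O(D\log(2DM))$.

The value $b$ does not depend on the shifts. We may therefore choose them so that, on each arc of weight $\omega$, the nominal time advances by an amount in $[\omega+(b-1)\tau,\ \omega+(b-1)\tau+L)$. Apply Lemma 2 at every point. As in Theorem 9, the resulting waiting times lie in $[0,\,2(b-1)\tau+L]$. The latency is at most $2Db\tau$, and Lemma 1 applies. ∎

Let $\Lambda_D(n,\rho)$ be the supremum of the optimal latency, in units of $\tau$, over all instances of depth at most $D$, width at most $n$ and load at most $\rho\le1$. Buffers are allowed at all contention points.

**Corollary 11.** *We have $\Lambda_2(n,\rho)\le16$. For every fixed $D\ge3$, as $M=\min\{n,1/(1-\rho)\}$ tends to infinity,*
$$\Omega\!\left(\frac{\log M}{\log\log M}\right)\le\Lambda_D(n,\rho)\le O(\log M).$$

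*Proof.* The upper bounds are Theorems 9 and 10. For the lower bound, let $n'$ be the largest power of two with $n'+1\le M$. Apply Theorem 4 with width $n'$ and $P=(n'+1)\tau$. The load is $1-1/(n'+1)\le\rho$. ∎

## 7 Conclusion

For datagrams of equal size and period, contention depth two is exactly the range in which saturated links are always compatible with a latency independent of the number of routes. In this range a polynomial-time algorithm achieves $16\tau$ on every topology. From depth three on, the worst-case latency at fixed depth grows almost logarithmically. Fragmenting the datagrams or varying the waiting times between periods does not prevent this growth.

Several questions remain open. Corollary 11 leaves a factor $\log\log M$ between its bounds. The constant $16$ has not been optimized, and it improves on a whole period only when $P>16\tau$. The networks of Theorem 4 have a growing number of contention points, and we do not know whether latency stays bounded when this number is fixed. We also do not know whether Proposition 5 is tight, or whether Theorem 9 extends to datagrams of different sizes.
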